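# A Characterization of Reny's Weakly Sequentially Rational Equilibrium through Linear Systems and Dominance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cao and Dang (2025) identify Reny's weakly sequentially rational equilibria (WSREs) with the iterated limits of $\varepsilon$-perfect $\gamma$-WSREs, each of which is defined by nonconvex conditions. This paper shows that linear conditions suffice in every finite game with perfect recall. A set of assessments given by finitely many weak polynomial inequalities contains a WSRE if and only if every member of an explicit sequence of linear systems is solvable. Dually, a strategy profile is part of a WSRE if and only if no finite collection of bets on records of mistakes dominates it. For payoffs in $[0,1]$ and $0<\gamma\le1$, excluding dominations of order at most $C/\gamma$ already yields a perfect $\gamma$-WSRE. Here $C$ is a polynomial in three combinatorial parameters and does not depend on the payoffs or on the sizes of positive probabilities. With these parameters fixed, three-player examples show that the rate $1/\gamma$ is optimal. Order quadratic in the number of actions gives an exact test for a given assessment, and order zero gives an exact test in two-player games.

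## 1 Introduction

Sequential equilibrium, due to Kreps and Wilson [13], asks each player to optimize at all of her information sets, against beliefs that are limits of Bayesian beliefs. Reny [17] keeps this consistency requirement but asks for optimality only at the information sets that a player's own strategy does not exclude. The resulting notion is weakly sequentially rational equilibrium (WSRE).

The main theorem of Cao and Dang [4] states that the WSREs are exactly the limits of $\varepsilon$-perfect $\gamma$-WSREs, as first the tremble bound $\varepsilon$ and then the payoff tolerance $\gamma$ tends to zero. This makes each player's optimization problem local and linear. The conditions on the unknown trembles remain nonconvex, however, and must be solved along a doubly indexed sequence. Moreover, the theorem supplies no finite certificate when a profile is not an equilibrium. This paper strengthens the theorem by showing that linear relaxations of the equilibrium conditions are already sufficient. By duality, every failure has a finite certificate, which we call a domination. For a given profile and $\gamma$, a single linear system either produces a domination or shows that the profile is part of a perfect $\gamma$-WSRE. The order of this system is linear in $1/\gamma$ and polynomial in the size of the tree.

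The closest earlier work is Kohlberg and Reny [12]. They interpret consistency through exchangeable replications and describe it by finitely many polynomial conditions. Graf, Engesser and Nebel [7] turn this description into a polynomial system for all sequential equilibria, and Streufert [20] characterizes consistency by monomial trembles. These descriptions are nonlinear. Combining them with general positivity theorems would give convergent relaxations. Convergent relaxations are also known for Nash equilibrium, from Stein, Parrilo and Ozdaglar [19] and Zheng, Sim and Varvitsiotis [22]. Our contribution is the form of the certificates and the sharp bound on their order, which holds at unreached information sets as well. The use of bets as dual certificates goes back to Myerson [14] and Nau and McCardle [15] for correlated solution concepts. Our two-player result is in the spirit of Pearce [16] and Shimoji and Watson [18].

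The main tool is a rounding lemma with error $O(1/k)$ at level $k$. It is related to the extensions of Pólya's theorem in [2, 5], and to the de Finetti hierarchy of Zeiss et al. [21], which has error $O(k^{-1/2})$ over general convex bodies. We borrow from the tropical Nullstellensatz of Grigoriev and Podolskii [8] and Akian, Béreau and Gaubert [1] the idea of linearizing on a sum of Newton polytopes and reading a solution off an extremal position. We combine it with the entropy argument of Birch [3]. Rounding at a maximizer is used for quantum de Finetti theorems by Jeronimo, Wu and Xu [11]. Our systems can be exponentially large in the number of actions, and we claim no polynomial-time algorithm. Indeed, Hansen [10] shows that recognizing sequential equilibrium profiles is $\exists\mathbb R$-complete with three players.

The paper proceeds as follows. Section 2 characterizes WSRE through linear systems. Section 3 gives the characterization through dominance and bounds the order. Section 4 treats two cases in which a fixed order is exact. Section 5 contains examples and lower bounds, and Section 6 concludes.

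## 2 A Characterization of WSRE through Linear Systems

### 2.1 Preliminaries

Throughout, $\Gamma$ is a finite extensive-form game with perfect recall. Chance moves have positive probabilities, distinct information sets have disjoint action sets, and payoffs are normalized to lie in $[0,1]$. Whenever an information set $I$ is under discussion, $i$ is the player who moves there.

**Table 1: Notation**

| Notation | Terminology |
|---|---|
| $H$, $A(I)$ | Set of histories, set of actions at $I$ |
| $(\beta,\mu)$ | Assessment: a behavioral strategy profile and a belief system |
| $\omega(h\mid\beta)$, $\omega(I\mid\beta)$ | Product of the move probabilities along $h$, and its sum over $h\in I$ |
| $\mu(\beta)$ | Bayesian beliefs $\omega(h\mid\beta)/\omega(I\mid\beta)$ of a totally mixed $\beta$ |
| $\Psi$ | Consistent assessments: the closure of $\{(\beta,\mu(\beta)):\beta>0\}$ |
| $u^i(\beta\mid h)$ | Expected payoff of player $i$ when play starts at $h$ |
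| $u^i(\beta,\mu\mid I)$ | $\sum_{h\in I}\mu_I(h)\,u^i(\beta\mid h)$ |
| $\mathcal D(I\mid\beta)$ | Product of the probabilities of player $i$'s own actions leading to $I$ |

We write $\mathbb N=\{0,1,\dots\}$, $y^m=\prod_a y_a^{m_a}$ and $|m|=\sum_a m_a$. Unit vectors are denoted by $e$ with a subscript.

**Definition 1 (Reny [17]).** An assessment $(\beta,\mu)\in\Psi$ is a *WSRE* if $u^i(\beta,\mu\mid I)\ge u^i(s,\beta^{-i},\mu\mid I)$ for every $I$ with $\mathcal D(I\mid\beta)>0$ and every strategy $s$ of player $i$.

By multilinearity it suffices to consider pure $s$, and we do so from now on.

**Definition 2 (Cao and Dang [4]).** Let $\beta$ be totally mixed and let $\tilde\beta$ be a second profile. Let $q_I(a)$ be player $i$'s conditional payoff at $I$ under $\mu(\beta)$ when she takes $a$ and then follows $\tilde\beta^i$, while the others follow $\beta$. Put $\Delta_I(a)=\max_{a'}q_I(a')-q_I(a)$. Then $(\beta,\mu(\beta))$, together with $\tilde\beta$, is an *$\varepsilon$-perfect $\gamma$-WSRE* if

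(i) $\beta(a)\le\varepsilon$ whenever $\mathcal D(I\mid\beta)\Delta_I(a)>\gamma$, and

(ii) $\tilde\beta(a)=0$ whenever $\Delta_I(a)>\gamma$.

A limit point as $\varepsilon\to0$ is a *perfect $\gamma$-WSRE*.

Theorem 3 of [4] states that the WSREs are the limit points of perfect $\gamma$-WSREs as $\gamma\to0$.

For totally mixed $\beta$, perfect recall and backward induction give a pure $\tilde\beta^i$ that is optimal against $(\beta^{-i},\mu(\beta))$ at all of player $i$'s information sets. We always make this choice and suppress $\tilde\beta$. Then (ii) holds automatically, and
$$\Delta_I(a)=\max_s u^i(s,\beta^{-i},\mu\mid I)-\max_{s:\,s(I)=a}u^i(s,\beta^{-i},\mu\mid I).\tag{1}$$
We use (1) to define $\Delta_I(a)$ as a continuous function on all assessments.

### 2.2 A Rounding Lemma

Let $F$ be the disjoint union of finitely many finite nonempty sets $F_j$, $j\in J$, called *blocks*. Each $z\in F$ has a weight $c_z>0$ and an exponent $\alpha_z\in\mathbb N^d$. For $y\in\mathbb R^d_{++}$ and $z\in F_j$, put
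$$\xi_z(y)=\frac{c_zy^{\alpha_z}}{\sum_{z'\in F_j}c_{z'}y^{\alpha_{z'}}}.$$
Let $X$ be the closure of $\{\xi(y):y>0\}$, and write $\xi^j$ for the restriction of $\xi$ to $F_j$. For $\kappa\in\mathbb N^J$, define
$$N(\kappa)=\Big\{n\in\mathbb R_+^F:\sum_{z\in F_j}n_z=\kappa_j\ \text{for all }j\Big\},\qquad An=\sum_{z}n_z\alpha_z,\qquad S(\kappa)=AN(\kappa)\cap\mathbb Z^d.$$
The set $S(\kappa)\subset\mathbb N^d$ is finite and nonempty. If $m\in S(\kappa-e_j)$ and $z\in F_j$, then $m+\alpha_z\in S(\kappa)$.

Our linear systems replace each monomial $y^m$ by an unknown $L(m)$. The next lemma recovers a point of $X$ from such unknowns.

**Lemma 1.** *Let $\mathbf k=(k_j)_{j\in J}$ consist of positive integers, and let $L:S(2\mathbf k)\to\mathbb R_+$ be nonzero. There is a point $\xi\in X$ such that, for every $j$, some nonnegative combination $v^j$ of the vectors*
$$\big(c_zL(m+\alpha_z)\big)_{z\in F_j},\qquad m\in S(2\mathbf k-e_j),$$
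*satisfies $\|v^j-\xi^j\|_1\le 3|F_j|/k_j$.*

*Proof.* For $n\in\mathbb R_+^F$ with block sums $s_j$, define
$$\Phi(n)=\exp\Big(\sum_j\sum_{z\in F_j}n_z\log\frac{c_zs_j}{n_z}\Big),$$
where terms with $n_z=0$ vanish. This function is positive and continuous. Each inner sum is concave and homogeneous of degree one, so
$$\Phi(n+n')\ge\Phi(n)\Phi(n'),\tag{2}$$
with equality when $n$ and $n'$ are proportional within each block.

Let $\psi(x)=(x+1)^{x+1}/x^x$, with $\psi(0)=1$. Since $(1+1/x)^x\le\mathrm e\le(1+1/x)^{x+1}$, we have $\mathrm ex\le\psi(x)\le\mathrm e(x+1)$. For $z\in F_j$, the ratio $\Phi(n+e_z)/\Phi(n)$ equals $c_z\psi(s_j)/\psi(n_z)$. Hence
$$\frac{c_zs_j}{n_z+1}\le\frac{\Phi(n+e_z)}{\Phi(n)}\le\frac{c_z(s_j+1)}{n_z},\tag{3}$$
where the upper bound requires $n_z>0$.

For $w\in\mathbb R^d$, let $B_\kappa(w)$ be the maximum of $\Phi$ on the fibre $\{n\in N(\kappa):An=w\}$, and let $B_\kappa(w)=0$ if the fibre is empty. By compactness, $B_\kappa$ is upper semicontinuous. On $N(\mathbf k)$, define
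$$Z(n)=\sum_{m\in S(2\mathbf k)}L(m)B_{\mathbf k}(m-An),\qquad f(n)=\Phi(n)Z(n).$$
The function $f$ is upper semicontinuous. If $L(m)>0$ and $m=An$ with $n\in N(2\mathbf k)$, then $f(n/2)>0$. Thus $f$ attains a positive maximum at some $n^*$. For $z\in F_j$, put
$$\xi_z=\frac{n^*_z}{k_j},\qquad v_z=\frac{c_z}{Z(n^*)}\sum_{m\in S(2\mathbf k)}L(m)B_{\mathbf k-e_j}(m-\alpha_z-An^*).$$
Substitute $m'=m-\alpha_z$. The coefficient $B_{\mathbf k-e_j}(m'-An^*)$ does not depend on $z$ and vanishes unless $m'\in S(2\mathbf k-e_j)$. So $v^j=(v_z)_{z\in F_j}$ is a combination of the required form.

**Step 1: $\xi\in X$.** On $N(\mathbf k)$, the function $\log\Phi$ is a constant plus $\sum_z n_z\log(c_z/n_z)$. It is strictly concave, so it has a unique maximizer on each nonempty fibre. Since $Z$ is constant on fibres, $n^*$ is the maximizer on its own fibre.

If a fibre contains a strictly positive vector, its maximizer is strictly positive, because $-x\log x$ has infinite slope at zero. The Lagrange conditions then give $n_z=k_j\xi_z(y)$ for some $y>0$.

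Take strictly positive $n^t\in N(\mathbf k)$ with $n^t\to n^*$, and let $\hat n^t$ be the maximizer on the fibre of $n^t$. Every limit point $\hat n$ satisfies $A\hat n=An^*$ and $\Phi(\hat n)\ge\Phi(n^*)$. Hence $\hat n=n^*$, and $\xi\in X$.

**Step 2: a lower bound.** Let $n$ attain $B_{\mathbf k}(w)>0$, and let $z\in F_j$. If $n_z>1$, the upper bound in (3), applied at $n-e_z$, gives
$$c_zB_{\mathbf k-e_j}(w-\alpha_z)\ge c_z\Phi(n-e_z)\ge\frac{n_z-1}{k_j}B_{\mathbf k}(w).$$
The inequality between the outer terms is trivial if $n_z\le1$. Summing over $z$ yields
$$\sum_{z\in F_j}c_zB_{\mathbf k-e_j}(w-\alpha_z)\ge\Big(1-\frac{|F_j|}{k_j}\Big)B_{\mathbf k}(w),$$
which also holds when $B_{\mathbf k}(w)=0$. Take $w=m-An^*$, multiply by $L(m)$ and sum over $m$. We obtain
$$\sum_{z\in F_j}v_z\ge1-|F_j|/k_j.\tag{4}$$

**Step 3: an upper bound.** Fix $z\in F_j$. Let $n''$ equal $(n^*+e_z)/(k_j+1)$ on $F_j$ and zero elsewhere, and put $n'=n^*+e_z-n''$. Then $n'\in N(\mathbf k)$, $n''\in N(e_j)$ and $\Phi(n')\Phi(n'')=\Phi(n^*+e_z)$. By (2),
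$$B_{\mathbf k}(m-An')\ge\Phi(n'')B_{\mathbf k-e_j}(m-\alpha_z-An^*).$$
Together with the maximality of $n^*$ and the lower bound in (3), this gives
$$f(n^*)\ge f(n')\ge\Phi(n^*+e_z)\frac{Z(n^*)v_z}{c_z}\ge f(n^*)\frac{k_jv_z}{n^*_z+1}.$$
Therefore
$$v_z\le\xi_z+1/k_j.\tag{5}$$

Finally, (4) and (5) give
$$\|v^j-\xi^j\|_1=2\sum_{z\in F_j}(v_z-\xi_z)_++1-\sum_{z\in F_j}v_z\le 3|F_j|/k_j.\qquad\square$$

### 2.3 The Linear Systems

Let $\mathcal P$ be a finite set of polynomials in $(\beta,\mu)$, read as side conditions $p\le0$. They may, for example, fix an assessment, fix an outcome or bound a payoff. Enlarge $\mathcal P$ to $\mathcal P^*$ by adding, for every $I$ and every pure $s$, the polynomials
$$\pm\Big(\sum_{a\in A(I)}\beta(a)-1\Big),\qquad\mathcal D(I\mid\beta)\big(u^i(s,\beta^{-i},\mu\mid I)-u^i(\beta,\mu\mid I)\big).\tag{6}$$

Take one variable $y_a>0$ for each action of a player, with no normalization, and let $\mu_I(h\mid y)=\omega(h\mid y)/\omega(I\mid y)$. For $p\in\mathcal P^*$, let $W_p=\prod_I\omega(I\mid y)^{\deg_Ip}$, where $\deg_Ip$ is the degree of $p$ in $\mu_I$. Write $p=p^+-p^-$, where $p^+$ and $p^-$ have nonnegative coefficients. Then
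$$W_p\,p^+(y,\mu(y)),\qquad W_p\,p^-(y,\mu(y)),\qquad W_p$$
are polynomials in $y$ with nonnegative coefficients. Let the block $F_p$ be the disjoint union of their sets of nonzero terms $c_zy^{\alpha_z}$. Give these terms the signs $\sigma_z=1$, $-1$ and $0$, respectively. With $\mathbf k=(k,\dots,k)$, consider the linear system
$$\begin{aligned}&\sum_{z\in F_p}\sigma_zc_zL(m+\alpha_z)\le0,&&p\in\mathcal P^*,\ m\in S(2\mathbf k-e_p),\\&\sum_{m\in S(2\mathbf k)}L(m)=1,&&L\ge0.\end{aligned}\tag{$\Lambda_k$}$$

**Theorem 1.** *(i) There is a WSRE with $p\le0$ for all $p\in\mathcal P$ if and only if $(\Lambda_k)$ is solvable for every $k\ge1$.*

*(ii) There are constants $C$ and $k_0$, depending on $\Gamma$ and $\mathcal P$, with the following property. If $k\ge k_0$ and $(\Lambda_k)$ is solvable, then some totally mixed assessment satisfies $p\le C/k$ for all $p\in\mathcal P^*$ and is an $\varepsilon$-perfect $\gamma$-WSRE whenever $\varepsilon\gamma\ge C/k$.*

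*Proof.* By construction,
$$\varphi_p(y):=\sum_{z\in F_p}\sigma_z\xi_z(y)=\frac{p}{1+p^++p^-}\big(y,\mu(y)\big).\tag{7}$$

$(\Rightarrow)$ Suppose that totally mixed assessments $(\beta^t,\mu(\beta^t))$ converge to a WSRE satisfying the side conditions. Let $L^t(m)$ be proportional to $(\beta^t)^m$, with sum one over $S(2\mathbf k)$. At $L^t$, the left side of the inequality indexed by $(p,m)$ equals
$$\varphi_p(\beta^t)\sum_{z\in F_p}c_zL^t(m+\alpha_z).$$
The first factor has a nonpositive limit, and the second is nonnegative and bounded. Every limit point of $L^t$ therefore solves $(\Lambda_k)$.

$(\Leftarrow)$ We first prove (ii). Apply Lemma 1 to a solution of $(\Lambda_k)$ and approximate $\xi$ by $\xi(y)$. This gives $y>0$ with $\varphi_p(y)\le4|F_p|/k$ for all $p\in\mathcal P^*$.

Put $\tau_I=\sum_{a\in A(I)}y_a$. The first polynomials in (6) give $|\tau_I-1|/(\tau_I+2)=O(1/k)$, so $\tau_I=1+O(1/k)$ for large $k$. Thus $y$ is bounded, and (7) gives $p(y,\mu(y))\le O(1/k)$.

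Set $\beta(a)=y_a/\tau_I$ for $a\in A(I)$. Each coordinate of $(\beta,\mu(\beta))$ is $1+O(1/k)$ times the corresponding coordinate of $(y,\mu(y))$. Hence $p(\beta,\mu(\beta))\le C/k$ for all $p\in\mathcal P^*$.

With $\mu=\mu(\beta)$, formula (1) implies
$$\sum_{a\in A(I)}\beta(a)\Delta_I(a)\le\max_su^i(s,\beta^{-i},\mu\mid I)-u^i(\beta,\mu\mid I).$$
So $\beta(a)\mathcal D(I\mid\beta)\Delta_I(a)\le C/k$ for every $a\in A(I)$. If $\mathcal D(I\mid\beta)\Delta_I(a)>\gamma$, then $\beta(a)\le C/(k\gamma)\le\varepsilon$. This proves (ii).

If all the systems are solvable, take a limit point of these assessments as $k\to\infty$. It lies in $\Psi$ and satisfies $p\le0$ for all $p\in\mathcal P^*$, so it is the required WSRE. $\square$

Suppose that $\mathcal P$ fixes one assessment and all the systems are solvable. For each fixed $\gamma$, part (ii) then produces $\varepsilon$-perfect $\gamma$-WSREs converging to that assessment as $\varepsilon\to0$. The sequences that the test in [4] requires are thus a consequence of linear feasibility.

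## 3 A Characterization of WSRE through Dominance

Fix a profile $\beta$, and call an action of probability zero a *mistake*. Let $T$ be the set of mistakes that occur, for some $I$ and $h\in I$, along $h$ as moves of a player other than $i$. Put $d=|T|$.

For $h\in I$, let $\alpha(h)\in\{0,1\}^T$ indicate the other players' mistakes along $h$. Let $c(h)$ be the product of the probabilities of the remaining moves of chance and the other players along $h$. For $y\in\mathbb R_{++}^T$, put
$$\mu^y_I(h)=\frac{c(h)y^{\alpha(h)}}{\sum_{h'\in I}c(h')y^{\alpha(h')}}.$$
Then
$$(\beta,\mu)\in\Psi\iff\mu=\lim_t\mu^{y^t}\ \text{for some positive }y^t\to0.\tag{8}$$
Indeed, by perfect recall, player $i$'s own moves cancel from Bayes' rule at $I$. If totally mixed profiles $\beta^t$ converge to $\beta$ and $y^t=\beta^t|_T$, it follows that $\mu_I(h\mid\beta^t)/\mu_I^{y^t}(h)\to1$. Every positive sequence $y^t\to0$ arises in this way for large $t$.

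At an information set with $\mathcal D(I\mid\beta)>0$, a *gain vector* is a vector
$$g(h)=u^i(s,\beta^{-i}\mid h)-u^i(s',\beta^{-i}\mid h),\qquad h\in I,$$
where $s$ and $s'$ are pure strategies and $s'$ uses no mistake. At every $I$ we also allow a finite set $R_I\subset[-1,1]^I$ of *belief restrictions* $g\cdot\mu_I\le0$. These sets may be empty. Let $G_I\subset[-1,1]^I$ consist of $R_I$ and the gain vectors at $I$, if any. Define the *defect* of $\beta$ by
$$\delta(\beta)=\min_{\mu:\,(\beta,\mu)\in\Psi}\ \max\big(\{0\}\cup\{g\cdot\mu_I:\ I\text{ an information set},\ g\in G_I\}\big).$$
The minimum is taken over a nonempty compact set. The payoff $u^i(\beta,\mu\mid I)$ is an average, with positive weights, of the payoffs of the strategies $s'$. Hence $\delta(\beta)=0$ exactly when $\beta$ is part of a WSRE whose beliefs satisfy the restrictions.

**Definition 3 (Domination).** A *bet* is a triple $(I,g,m)$ with $g\in G_I$ and $m\in\mathbb N^T$. Its *order* is $|m|$, its *states* are the vectors $m+\alpha(h)$ for $h\in I$, and its *polynomial* is
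$$\sum_{h\in I}g(h)c(h)\,y^{m+\alpha(h)}.$$
Consider a finite nonempty collection of bets with positive stakes, and let $P$ be the stake-weighted sum of their polynomials. The collection is a *domination* of $\beta$ if $P$ has a strictly positive coefficient at every state that is coordinatewise minimal among the states of the collection. The order of the domination is the largest order of its bets.

One may read $m$ as a record of mistakes made in independent earlier plays. The bet proposes a deviation at $I$ after that record, and a state pools the earlier and current mistakes. A state that strictly contains another is infinitely less likely. A domination is thus a plan that gains in every state not negligible in this sense.

**Lemma 2.** *Let $S\subset\mathbb N^T$ be finite and nonempty, and suppose that $\beta$ has no domination of order at most $K$. Then there is a nonzero $L:S\to\mathbb R_+$, supported on the minimal elements of $S$, such that*
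$$\sum_{h\in I}g(h)c(h)L(m+\alpha(h))\le0\tag{9}$$
*for every bet $(I,g,m)$ of order at most $K$ whose states all lie in $S$.*

*Proof.* Form a matrix $M$ whose rows are the minimal elements of $S$, whose columns are these bets, and whose entries are the coefficients of the bets' polynomials. By Ville's theorem of the alternative, either $L^\top M\le0$ for some nonzero $L\ge0$, or $M\lambda>0$ for some $\lambda\ge0$.

In the second case, consider the bets with positive $\lambda$. Their states lie in $S$ and include every minimal element of $S$. Their minimal states are therefore exactly the minimal elements of $S$. These bets form a domination, contrary to the assumption. $\square$

Let
$$b=\max_I|I|,\qquad\ell=\sum_I\max_{h\in I}|\alpha(h)|.$$
Note that $b,d\le|H|$ and $\ell\le|H|^2$.

**Theorem 2.** *(i) The profile $\beta$ is part of a WSRE satisfying the belief restrictions if and only if it has no domination.*

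*(ii) Let $k\ge1$ be an integer. If $\beta$ has no domination of order at most $2k\ell+14d$, then $\delta(\beta)\le3b/k$. Moreover, there is a belief system $\mu$ such that $(\beta,\mu)$ is a perfect $\gamma$-WSRE for every $\gamma>3b/k$.*

*Proof.* $(\Rightarrow)$ Let $\mu$ attain $\delta(\beta)=0$, and take $y^t$ as in (8). Suppose that there is a domination with polynomial $P$. Let $E(y)$ be the sum of $y^m$ over its minimal states $m$.

As $y\to0$, the monomial of every state is $O(E)$, and that of every nonminimal state is $o(E)$. Hence $\liminf_tP(y^t)/E(y^t)>0$. On the other hand, the polynomial of a bet equals
$$(g\cdot\mu_I^y)\sum_{h\in I}c(h)y^{m+\alpha(h)},$$
and $g\cdot\mu_I^{y^t}\to g\cdot\mu_I\le0$. Hence $\limsup_tP(y^t)/E(y^t)\le0$, a contradiction.

$(\Leftarrow)$ It suffices to prove (ii), since letting $k\to\infty$ then gives $\delta(\beta)=0$. For $\varepsilon>0$, form the following blocks.

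- Each information set $I$ is a block, with weights $c(h)$, exponents $\alpha(h)$ and $k_I=k$.
- Each $a\in T$ gives a block of two elements, with weights $1$ and $1/\varepsilon$, exponents $0$ and $e_a$, and $k_a=7$.

The set $S=S(2\mathbf k)$ does not depend on $\varepsilon$, and its elements satisfy $|m|\le2k\ell+14d$. Choose $L$ by Lemma 2, also independently of $\varepsilon$. Let $\xi$ and $v$ be given by Lemma 1.

For $m\in S(2\mathbf k-e_I)$, the states of $(I,g,m)$ lie in $S$. So (9) gives $g\cdot v^I\le0$, and therefore
$$g\cdot\xi^I\le3b/k\qquad\text{for all }g\in G_I.$$

Now consider the block of $a\in T$. For every $m$ that occurs in the combination $v^a$, both $m$ and $m+e_a$ lie in $S$. Thus $m+e_a$ is not minimal, and $L(m+e_a)=0$. The second coordinate of $v^a$ is zero, so the second coordinate of $\xi^a$ is at most $6/7$.

Since $\xi\in X$, there is $y^\varepsilon>0$ with
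$$g\cdot\mu_I^{y^\varepsilon}\le\frac{3b}{k}+\varepsilon\quad(g\in G_I),\qquad\frac{y_a^\varepsilon/\varepsilon}{1+y^\varepsilon_a/\varepsilon}\le\frac78\quad(a\in T).$$
The second inequality says that $y^\varepsilon_a\le7\varepsilon$. Let $\mu$ be a limit point of $\mu^{y^\varepsilon}$ as $\varepsilon\to0$. By (8), $(\beta,\mu)\in\Psi$. Also $g\cdot\mu_I\le3b/k$ for all $I$ and $g\in G_I$, so $\delta(\beta)\le3b/k$.

Finally, let $\gamma>3b/k$. Every action $a\in A(I)$ with $\beta(a)>0$ is used by a pure strategy without mistakes. By (1), $\mathcal D(I\mid\beta)\Delta_I(a)\le3b/k$ at $(\beta,\mu)$ for every such action. Take totally mixed $(\beta^t,\mu(\beta^t))\to(\beta,\mu)$. For large $t$, the inequality $\mathcal D(I\mid\beta^t)\Delta_I(a)>\gamma$ can hold at these assessments only for mistakes, whose probabilities tend to zero. They are therefore $\varepsilon_t$-perfect $\gamma$-WSREs with $\varepsilon_t\to0$. The associated pure profiles $\tilde\beta^t$ are constant along a subsequence, so $(\beta,\mu)$ is a perfect $\gamma$-WSRE. $\square$

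For $0<\gamma\le1$, the choice $k=\lfloor3b/\gamma\rfloor+1$ gives an order of at most
$$(8b\ell+14d)/\gamma.$$
The proof uses only the linear system of Lemma 2 for one set $S$. If that system is solvable, $\beta$ is part of a perfect $\gamma$-WSRE. If it is not, its dual is a domination, and $\beta$ is part of no WSRE satisfying the restrictions.

## 4 Characterizations with a Fixed Order

We first consider a given assessment $(\beta,\mu^*)$. The restrictions
$$R_I=\{\mu^*_I(h)e_{h'}-\mu^*_I(h')e_h:\ h,h'\in I\}\tag{10}$$
hold exactly when $\mu=\mu^*$.

We use the Steinitz lemma in the form proved by Grinberg and Sevast'yanov [9]. For any norm on $\mathbb R^d$, finitely many vectors of norm at most one that sum to zero can be ordered so that every partial sum has norm at most $d$. The logarithmic Farkas step below follows Kohlberg and Reny [12]. Confining a long walk to a small box by the Steinitz lemma is familiar from integer programming [6].

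**Theorem 3.** *Under the restrictions (10), the assessment $(\beta,\mu^*)$ is a WSRE if and only if there is no domination of order at most $d(2d+1)$.*

*Proof.* $(\Rightarrow)$ This follows from Theorem 2.

$(\Leftarrow)$ Suppose that $(\beta,\mu^*)$ is not a WSRE.

**Case (1).** Some gain vector $g$ has $\zeta=g\cdot\mu^*_I>0$. The set $R_I$ is closed under negation and spans the orthogonal complement of $\mu_I^*$. So $\zeta\mathbf 1-g$ is a nonnegative combination of its elements. This gives a collection of order-zero bets at $I$ with polynomial $\zeta\sum_hc(h)y^{\alpha(h)}$, which is a domination.

**Case (2).** The assessment is inconsistent. We introduce two kinds of *steps*, each with a vector $v\in\{-1,0,1\}^T$ and a number $\rho\ge0$.

- A belief step is a triple $(I,h,h')$ with $h,h'\in I$ and $\mu_I^*(h)>0$. It has $v=\alpha(h')-\alpha(h)$ and $\rho=\mu_I^*(h')c(h)/(\mu^*_I(h)c(h'))$.
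- A mistake step is an action $a\in T$. It has $v=e_a$ and $\rho=0$.

Suppose that for every $\eta>0$ some $y>0$ satisfies $y^v\le\rho+\eta$ for all steps. As $\eta\to0$, we get $y\to0$ and
$$\limsup\frac{\mu_I^y(h')}{\mu_I^y(h)}\le\frac{\mu^*_I(h')}{\mu_I^*(h)}\qquad\text{whenever }\mu_I^*(h)>0.$$
Summing over $h'$ gives $\liminf\mu_I^y(h)\ge\mu^*_I(h)$. Since both are probability vectors, $\mu^y\to\mu^*$. By (8), this contradicts inconsistency.

Hence, for some $\eta>0$, the linear inequalities $v\cdot\log y\le\log(\rho+\eta)$ have no solution. Farkas' lemma gives nonnegative multiplicities under which the vectors $v$ sum to zero and the numbers $\log(\rho+\eta)$ have negative sum. The vectors are integral, so the multiplicities can be chosen integral. We obtain steps $(v_t,\rho_t)$, $t=1,\dots,q$, with
$$\sum_tv_t=0,\qquad\prod_t(\rho_t+\eta)<1.$$

Order these steps by the Steinitz lemma for the maximum norm. Put $m_0=(d+1)\mathbf 1$ and $m_t=m_{t-1}+v_t$. This is a closed walk in $\{1,\dots,2d+1\}^T$. Choose $\sigma_t>\rho_t$ with $\prod_t\sigma_t=1$, and define $\lambda_0=1$ and $\lambda_t=\lambda_{t-1}/\sigma_t$. Since $\lambda_q=\lambda_0$ and $m_q=m_0$,
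$$\sum_{t=1}^q\lambda_t\big(y^{m_t}-\rho_ty^{m_{t-1}}\big)=\sum_{t=1}^q\lambda_t(\sigma_t-\rho_t)y^{m_{t-1}}.\tag{11}$$
The right side has a positive coefficient at every vertex of the walk.

For a belief step $(I,h,h')$, the term on the left of (11) is a positive multiple of the polynomial of a bet $(I,g,m_{t-1}-\alpha(h))$ with $g\in R_I$. The vector $m_{t-1}-\alpha(h)$ is nonnegative, and the order is at most $d(2d+1)$. Collect these bets. There is at least one, because mistake steps alone cannot sum to zero.

Dropping the mistake steps from (11) changes coefficients only at the points where those steps end. Each such point strictly exceeds the point where the cyclically preceding belief step ends, and the latter is a state. So the coefficient remains positive at every minimal state that is a vertex of the walk.

It remains to treat the states that are not vertices. For each belief step $t=(I,h,h')$ and each $h''\in I$, add $\zeta y^{m_{t-1}}(y^{v''}-\rho'')$, where $(v'',\rho'')$ belongs to the step $(I,h,h'')$. These terms come from bets with the same orders and states as before. They give a positive coefficient to every state that is not a vertex. They change the coefficients at vertices by $O(\zeta)$. For small $\zeta>0$, the result is a domination. $\square$

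We return to arbitrary belief restrictions.

**Theorem 4.** *Suppose that no vector $\alpha(h)$ involves mistakes of two different players, as is the case in every two-player game. Then $\beta$ is part of a WSRE satisfying the restrictions if and only if it has no domination of order zero.*

*Proof.* $(\Rightarrow)$ This follows from Theorem 2.

$(\Leftarrow)$ For $a\in T$, let $\chi(a)$ indicate the mistakes in its player's own sequence of actions, up to and including $a$. By perfect recall this is well defined, and all these mistakes lie in $T$. The set $S_0=\{0\}\cup\{\chi(a):a\in T\}$ contains every $\chi(a)-e_a$. By the hypothesis, it also contains every $\alpha(h)$.

While $S_r$ is nonempty, apply Lemma 2 to $S_r$ with $K=0$ to obtain $L_r$, and put $S_{r+1}=S_r\setminus\operatorname{supp}L_r$. The process terminates. Let $r(m)$ be the stage at which $m$ is removed. We have $r(0)=0$ and may assume $L_0(0)=1$. Only minimal elements are removed, so $r(\chi(a))>r(\chi(a)-e_a)$.

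For $t>0$, put
$$x(m)=t^{r(m)}L_{r(m)}(m),\qquad y_a=\frac{x(\chi(a))}{x(\chi(a)-e_a)}.$$
Then $y\to0$ as $t\to0$, and telescoping gives $y^m=x(m)$ for all $m\in S_0$.

Fix $I$ and let $r=\min_{h\in I}r(\alpha(h))$. The beliefs $\mu_I^y$ converge to the belief $\mu_I$ proportional to $(c(h)L_r(\alpha(h)))_{h\in I}$. All the vectors $\alpha(h)$, $h\in I$, lie in $S_r$. So (9) gives $g\cdot\mu_I\le0$ for every $g\in G_I$. By (8), $\delta(\beta)=0$. $\square$

**Remark.** Replace $\mathcal D(I\mid\beta)$ by $1$ in (6), and admit gain vectors at all information sets. The same proofs then give Theorem 1(i), Theorem 2(i), the bound on $\delta(\beta)$, and Theorems 3 and 4 for sequential equilibrium.

## 5 Illustrative Examples

Both examples use the following game form, with no belief restrictions. Players 1 and 2 choose simultaneously from $\{O,A,B\}$ and have constant payoffs. The game ends unless both avoid $O$. In that case player 3 moves at the information set $I=\{AA,AB,BA,BB\}$. Her action $O$ pays $1/2$. Each of her other actions is described by a vector $g\in[-1,1]^I$ and pays $(1+g(h))/2$.

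Let $\beta$ be the profile in which everyone plays $O$. The nonzero gain vectors are the vectors $g/2$. The consistent beliefs at $I$ are the products $(p,1-p)\otimes(p',1-p')$, and $(b,\ell,d)=(4,3,4)$.

To exclude dominations of order at most $K$, it suffices to find a function $L$ that is positive on $\{m:|m|\le K+2\}$ and satisfies (9) for all bets of player 3 of order at most $K$. Indeed, the states of least total degree in a domination are minimal. The part of $P$ of that degree is therefore nonzero with positive coefficients, and the substitution $y^m\mapsto L(m)$ gives it a positive value. But player 3's bets have homogeneous polynomials, and all other bets have polynomial zero. So this part is a nonnegative combination of player 3's polynomials, which contradicts (9).

**Example 1 (No fixed order suffices for three players).** Let $0\le\rho<1$. Besides $O$, give player 3 the actions $(1,-\rho,-\rho,1)$ and $\pm(0,1,-1,0)$.

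The last two actions force $p=p'$ in any WSRE with profile $\beta$. The first then has $g\cdot\mu_I=(2p-1)^2+2(1-\rho)p(1-p)>0$. So $\beta$ is part of no WSRE.

Write $x_A,x_B$ and $y_A,y_B$ for the variables of players 1 and 2. For $\rho<1/2$, the following identity exhibits a domination of order one:
$$\begin{aligned}&(x_A+x_B)(x_Ay_A-\rho x_Ay_B-\rho x_By_A+x_By_B)+\tfrac12(x_A-x_B)(x_Ay_B-x_By_A)\\&\qquad=x_A^2y_A+x_B^2y_B+(\tfrac12-\rho)\big(x_A^2y_B+x_B^2y_A+x_Ax_By_A+x_Ax_By_B\big).\end{aligned}$$

Now fix $K$, let $\theta=\pi/(K+4)$, and take $\cos\theta\le\rho<1$. Put $L(m)=\sin((r+1)\theta)$, where $r$ is the total number of $A$-mistakes in $m$. This is positive for $|m|\le K+2$. For a bet of order at most $K$, the left side of (9) vanishes for the last two actions. For the first action it equals $(\cos\theta-\rho)\sin((r+2)\theta)\le0$. There is thus no domination of order at most $K$. On this fixed tree, the required order tends to infinity as $\rho\to1$.

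**Example 2 (The rate in Theorem 2 is optimal).** Fix $K\ge1$, put $\eta=1/(18K)$, and choose an integer $M\ge3\sqrt K$. For each $q\in\{0,1/M,\dots,1\}$, give player 3 the action
$$g^q(h)=\eta-(\iota_1(h)-q)(\iota_2(h)-q),$$
where $\iota_j(h)$ equals $1$ if player $j$ chose $A$ and $0$ otherwise.

Given a product belief, choose $q$ within $1/(2M)$ of $\bar p=(p+p')/2$. Then
$$g^q\cdot\mu_I=\eta-(p-q)(p'-q)\ge\eta-(\bar p-q)^2\ge\frac1{36K}.$$
Hence $\delta(\beta)\ge1/(72K)$. Since player 3 moves only once, $\beta$ is part of no perfect $\gamma$-WSRE with $\gamma<1/(72K)$.

Let $r$ and $r'$ count the $A$-mistakes and $B$-mistakes in $m$, and put
$$L(m)=\int_0^1t^{K+r-1}(1-t)^{K+r'-1}\,dt.$$
For the action $q$, the left side of (9) equals $\frac12L(m)\big(\eta-\mathbb E(t-q)^2\big)$, where $t$ has the beta distribution with parameters $K+r$ and $K+r'$. If $r+r'\le K$, its mean $\tau$ lies in $[1/3,2/3]$. Therefore
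$$\mathbb E(t-q)^2\ge\frac{\tau(1-\tau)}{2K+r+r'+1}\ge\frac{2/9}{3K+1}\ge\eta.$$
So $\beta$ has no domination of order at most $K$.

For $(b,\ell,d)=(4,3,4)$, Theorem 2 bounds the defect by $12/k$ when there is no domination of order at most $6k+56$. Among games and profiles with these parameters, the worst defect that escapes all dominations of order at most $K$ is therefore $\Theta(1/K)$. In this example the number of player 3's actions grows with $K$, so it does not determine the optimal rate on a single fixed tree.

## 6 Conclusion

For finite games with perfect recall, we have replaced the nonconvex double-limit test of Cao and Dang by a single sequence of linear systems. For a given profile, failure is always witnessed by a finite domination. Order proportional to $1/\gamma$ suffices to obtain a perfect $\gamma$-WSRE, and this rate is optimal among bounds that depend only on $\gamma$, $b$, $\ell$ and $d$. No limit is needed for a given assessment or in a two-player game. Two questions remain open: the optimal rate on a fixed tree, and whether the linear systems can be made small for useful classes of games with three or more players.
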